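\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Affine Variance in Proximal SGD:\\ Optimal Rates and Self-Tuning Step Sizes\\ for Every Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $\eps$-stationary point of a smooth, non-convex loss plus a convex regularizer or constraint, when the noise variance is affine in the squared gradient norm of the loss. Without a regularizer, this model is known to be as benign as bounded variance: tuned SGD and untuned AdaGrad-Norm both need about $\eps^{-4}$ samples. We determine the dimension-free minimax complexity for \emph{every} closed convex regularizer, in terms of the largest gradient that the regularizer can cancel. When only the regularized objective is assumed bounded below, the exponent is $4$ for Lipschitz regularizers, $2p+2$ for $\|w\|^p$ with $1<p\le2$, and $6$ for every nontrivial constraint. We then show that proximal AdaGrad-Norm, with arbitrary parameters, attains the optimal accuracy up to one logarithmic factor, whatever the regularizer. Finally, we show that constraints make this robustness incompatible with fast noiseless convergence. On a half-space, a step-size rule that needs only $\widetilde O(\eps^{-2})$ exact gradients has no polynomial guarantee under affine variance.
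\end{abstract}

\section{Introduction}

Constraints and convex penalties are usually incorporated into stochastic gradient descent (SGD) through a proximal step,
\begin{equation}\label{eq:sgd}
w_{t+1}=\prox_{\eta_t h}(w_t-\eta_t g_t),\qquad \prox_{\gamma h}(c)=\operatorname*{argmin}_y\Big\{\gamma h(y)+\tfrac12\|y-c\|^2\Big\}.
\end{equation}
The objective is $\Phi=F+h$, where the loss $F$ is $L$-smooth and possibly non-convex, and $h$ is a known convex function, such as the indicator of a feasible set. We consider stochastic gradients that are unbiased and have \emph{affine variance}:
\begin{equation}\label{eq:affine}
\E[g]=\nabla F(w),\qquad \E\|g-\nabla F(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w)\|^2 .
\end{equation}
When $h=0$, the multiplicative term does not affect the exponent of convergence. Tuned SGD drives the squared gradient norm to zero at rate $O(1/\sqrt T)$ \cite{GL13,BCN18}, which is already optimal for $\sigma_1=0$ \cite{ACD23}. Faw et al.\ \cite{FTC22} proved that the same rate holds up to logarithms, without any tuning, for the AdaGrad-Norm step sizes
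\begin{equation}\tag{AG-Norm}\label{eq:ag}
\eta_t=\frac{\eta}{b_t},\qquad b_t^2=b_{t-1}^2+\|g_t\|^2,\qquad \eta,b_0>0 .
\end{equation}
They also showed that these step sizes speed up to $\widetilde O(1/T)$ when the noise vanishes.

All of these results use the fact that the variance is large only where $\nabla F$ is large, and a large $\nabla F$ brings a large decrease in the objective. A regularizer breaks this link. It can cancel a large gradient, which then produces noise but no progress. This raises a natural question: \emph{what does affine variance cost in the presence of a given regularizer, and can a self-tuning step size still pay no more than necessary?}

\subsection{Contributions, Challenges and Key Insights}

We answer both parts of the question. Suppose that the initial gap is at most $\Delta$.
\begin{enumerate}
\item For every $h$, the minimax number of stochastic gradients needed to find an $\eps$-stationary point is of order
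\begin{equation}\label{eq:calT}
\mathcal T(M):=\frac{L\Delta}{\eps^2}\Big(1+\sigma_1^2+\frac{\sigma_0^2+\sigma_1^2M^2}{\eps^2}\Big),
\end{equation}
where $M$ is the largest gradient that $h$ can cancel within distance about $\Delta/\eps$ of the starting point (Theorem~\ref{thm:minimax}). A single linear inequality can raise the complexity from $\eps^{-4}$ to $\eps^{-6}$, and from $\eps^{-2}$ to $\eps^{-6}$ when $\sigma_0=0$.
\item For every $h$ and every $\sigma_1>0$, the iteration \eqref{eq:sgd} with the untuned step sizes \eqref{eq:ag} reaches the minimax accuracy up to a factor $O(\log T)$ (Theorem~\ref{thm:ag}). If $F$ itself is bounded below, the $\widetilde O(1/\sqrt T)$ rate of \cite{FTC22} extends to every regularizer.
\item The fast noiseless rate cannot be kept as well. On a half-space, if a step-size rule needs $O(\eps^{-\alpha})$ exact gradients and $O(\eps^{-\alpha'})$ gradients with affine variance, then $(\alpha-2)(\alpha'-4)\ge4$ (Theorem~\ref{thm:tradeoff}).
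\end{enumerate}

\paragraph{Main Challenge 1: Bias without a matching drift.}
The correlation between $\eta_t$ and $g_t$ creates a bias that grows with $\|\nabla F(w_t)\|$. Unconstrained analyses pay for it with the negative drift $-\eta_t\|\nabla F(w_t)\|^2$, which is no longer available.

\emph{Key Insight 1: Charge the bias to the accumulator.}
Under \eqref{eq:affine}, an oracle cannot hide a large gradient from $b_t$ for long. This bounds the total bias by $O(\log T)$ without any reference to descent (Lemma~\ref{lem:bias}).

\paragraph{Main Challenge 2: Noise that grows with distance.}
To obtain the optimal rate, the iterates must stay within distance $\widetilde O(1/\eps)$ of their start. The proximal step is nonlinear, so their displacement is not a small drift plus a martingale.

\emph{Key Insight 2: Tilt the envelope.}
We add $\frac\eps6\|w-w_1\|$ to the objective before taking its Moreau envelope. Until a stationary point is found, the tilted envelope keeps its negative drift, and it also controls the distance traveled (Lemma~\ref{lem:tilt}).

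\paragraph{Main Challenge 3: A lower bound for an arbitrary regularizer.}
An algorithm may query anywhere, including infeasible points where $\nabla F$, and hence the noise, is small.

\emph{Key Insight 3: Build up a gradient at no cost in objective value.}
We pull the regularized coordinates toward a moving target and subtract the Moreau envelope of $h$ at that target. This makes $\nabla F$ large along a flat valley of $\Phi$. A hard instance is then switched on only where $\nabla F$ is large (Lemma~\ref{lem:instance}).

\medskip
\textbf{Related Work.}
The step sizes \eqref{eq:ag} go back to \cite{SM10,DHS11}, and were analyzed on non-convex problems with bounded gradients in \cite{WWB20}. After \cite{FTC22}, the affine variance analysis was simplified and sharpened by Wang et al.\ \cite{WZMC23}, extended to generalized smoothness in \cite{FRCS23,WZMC23}, and made to hold with high probability, under stronger tail assumptions, in \cite{AK23,HL24}. These works treat $h=0$. We borrow summation by parts on $\|\nabla F(w_t)\|^2/b_t$ from \cite{WZMC23}, and the use of a stopping time from \cite{FRCS23}.

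For composite problems with bounded variance, $O(\eps^{-4})$ samples suffice for every $h$ \cite{GLZ16,DD19}. We use the Moreau envelope method of Davis and Drusvyatskiy \cite{DD19}, and our tilt is in the spirit of Ekeland's variational principle \cite{Eke74}. Alacaoglu et al.\ \cite{AMC21} analyzed projected adaptive methods with bounded stochastic gradients. Wang and Yurtsever \cite{WY26} study proximal methods that accumulate gradient mappings in place of gradients.

The closest lower bound is due to Fazla et al.\ \cite{FKUH26}. They study variance that grows quadratically with $\|w-w_1\|$, prove an $\Omega(\eps^{-6})$ lower bound, and match it with an anchored method. By smoothness, \eqref{eq:affine} implies their condition, and for weight decay or a linear constraint our exponent $6$ is essentially their phenomenon. We take from them the idea of switching on a chain with a travel coordinate. The chain and its Bernoulli mask follow \cite{CDHS20,ACD23}. To our knowledge, the characterization for every regularizer, its attainment without tuning, and the trade-off for step-size rules are new.

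\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $\E_t$ for expectation conditional on the history before $g_t$ is drawn. We make the following assumptions throughout.

\begin{assumption}[Unbiased gradients with affine variance]\label{as:noise}
The noise $\xi_t=g_t-\nabla F(w_t)$ satisfies $\E_t[\xi_t]=0$ and $\E_t\|\xi_t\|^2\le V_t:=\sigma_0^2+\sigma_1^2\|\nabla F(w_t)\|^2$.
\end{assumption}

\begin{assumption}[Smooth loss and convex regularizer]\label{as:smooth}
The gradient of $F$ is $L$-Lipschitz on $\R^d$. The function $h:\R^d\to[0,\infty]$ is closed and convex, $w_1=0$, and $h(0)=0$.
\end{assumption}

\begin{assumption}[Initial gaps]\label{as:gap}
Let $\Phi^*=\inf\Phi$. For some finite $\Delta>0$ and some $\Delta_F\in[\Delta,\infty]$,
\[
\Phi(0)-\Phi^*\le\Delta,\qquad \|\nabla F(0)\|^2\le2L\Delta,\qquad F(0)-\inf F\le\Delta_F .
\]
\end{assumption}

For a constraint, Assumption~\ref{as:smooth} says that the starting point is feasible.\footnote{Any starting point at which $h$ has a subgradient $v$ reduces to this case: translate, and move $\ip{v}{\cdot}$ from $h$ to $F$. This replaces $(\sigma_0^2,\sigma_1^2)$ by $(\sigma_0^2+2\sigma_1^2\|v\|^2,2\sigma_1^2)$, and may make $\Delta_F$ infinite.} When $h=0$, the first inequality in Assumption~\ref{as:gap} implies the other two. The choice $\Delta_F=\infty$ is the usual setting of composite optimization, in which only $\Phi$ is bounded below. With $\beta:=1+\sigma_1^2$, Assumption~\ref{as:noise} gives
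\begin{equation}\label{eq:second}
\E_t\|g_t\|^2\le\sigma_0^2+\beta\|\nabla F(w_t)\|^2 .
\end{equation}

\begin{remark}[Why a canceled gradient still makes noise]
The oracle estimates $\nabla F$ and knows nothing about $h$. For example, the estimator $g=d\ip{\nabla F}{\theta}\theta$, with $\theta$ uniform on the unit sphere, satisfies \eqref{eq:affine} with $\sigma_0=0$ and $\sigma_1^2=d-1$. At a constrained stationary point, it turns the normal gradient into noise in every tangential direction.
\end{remark}

\begin{definition}[Stationarity]
Let $\hat w=\operatorname{argmin}_y\{\Phi(y)+L\|y-w\|^2\}$ and $\G(w)=2L(w-\hat w)$. We call $w$ \emph{$\eps$-stationary} if $\|\G(w)\|\le\eps$.
\end{definition}

This is the measure used in \cite{DD19}. The function being minimized is $L$-strongly convex, and $\G(w)\in\partial\Phi(\hat w):=\nabla F(\hat w)+\partial h(\hat w)$. For $h=0$, we have $\frac12\|\G(w)\|\le\|\nabla F(w)\|\le\frac32\|\G(w)\|$.

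\begin{definition}[Minimax complexity]\label{def:minimax}
Fix $h$ on $\R^n$, and let it act on the first $n$ coordinates of $\R^d$. An algorithm may be randomized, knows $h$ and all parameters, and queries stochastic gradients at arbitrary points of $\R^d$. Let $T_h^*(\eps)$ be the least $T$ with the following property: for every $d\ge n$, some algorithm has an $\eps$-stationary point among its first $T$ queries, with probability at least $2/3$, on every instance satisfying Assumptions~\ref{as:noise}--\ref{as:gap}.
\end{definition}

The regularizer will enter our bounds only through the following quantity.

\begin{definition}[Cancellation modulus]\label{def:M}
For $0<R<\infty$ and $0<B\le\infty$, let
\[
M_h(R,B)=\max\Big\{\|v\|:\ v\in\partial h(z),\quad \|z\|+\frac{\|v\|}{L}\le R,\quad h(z)+\frac{\|v\|^2}{2L}\le B\Big\}.
\]
\end{definition}

The feasible pairs $(z,v)$ form a compact set containing $(0,0)$. The modulus is nondecreasing in both arguments, is at most $\min\{LR,\sqrt{2LB}\}$, and does not change when unregularized coordinates are added.

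Finally, the control on step lengths that drives \cite{FTC22} survives the proximal step. Define
\[
\rho_t=\eta_t^2\|g_t\|^2+2\eta_t\big(h(w_t)-h(w_{t+1})\big),\qquad
\Lambda_T=\log\Big(e+\frac{T}{b_0^2}\big(\sigma_0^2+\beta(\sqrt{2L\Delta}+\eta LT)^2\big)\Big).
\]

\begin{lemma}[Control of the steps]\label{lem:steps}
Under \eqref{eq:sgd} and \eqref{eq:ag}, every $y$ with $h(y)<\infty$ satisfies
\begin{equation}\label{eq:three}
\|w_{t+1}-y\|^2\le\|w_t-y\|^2+2\eta_t\big(h(y)-h(w_t)+\ip{g_t}{y-w_t}\big)+\rho_t .
\end{equation}
In particular, $\|w_{t+1}-w_t\|^2\le\rho_t$. Moreover, $\|w_t\|\le\eta t$, and
\[
\sum_{t\le T}\frac{\rho_t}{b_t^2}\le\frac{\eta^2}{b_0^2},\qquad
\E\sum_{t\le T}\rho_t\le\eta^2\,\E\sum_{t\le T}\frac{\|g_t\|^2}{b_t^2}\le\eta^2\Lambda_T .
\]
\end{lemma}

\section{Motivating the Proof}

Formula \eqref{eq:calT} has a simple explanation. A path on which $\Phi$ falls at slope $\eps$ can have length $\Delta/\eps$. Along such a path, $\nabla F$ can grow as large as $L\Delta/\eps$, provided that a subgradient of $h$ cancels it. If the canceled gradient reaches size $M$, the remaining problem must be solved at variance $\sigma_0^2+\sigma_1^2M^2$. To show that \eqref{eq:ag} does no worse than this, one would like to start from the usual envelope inequality, which has the form
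\[
\sum_{t\le T}\eta_t\|\G(w_t)\|^2\ \le\ 2\Delta-2\sum_{t\le T}\eta_t\ip{\xi_t}{\G(w_t)}+2L\sum_{t\le T}\rho_t .
\]

\paragraph{Upper-bounding the bias.}
The middle sum does not have mean zero, and bounding it leaves an error of order $\sum_tV_t(\eta_{t-1}-\eta_t)$. This error involves $\|\nabla F(w_t)\|^2$, while the left-hand side involves only $\|\G(w_t)\|^2$. The compensation argument of \cite{FTC22} and the potential of \cite{WZMC23} both rely on these two quantities being the same. Here their ratio can be of order $\eps^{-4}$.

\paragraph{Lower-bounding the step size.}
Lemma~\ref{lem:steps} alone gives $\|\nabla F(w_t)\|=\widetilde O(\sqrt t)$, and hence $\eta_T=\widetilde\Omega(1/T)$, which yields no rate. The recursive improvement of \cite{FTC22} does not apply, because a better bound on $\sum_t\|\G(w_t)\|^2$ does not by itself bound $b_T$. We need to know where the iterates are.

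\section{Main Results}

Our first result identifies the price of affine variance.

\begin{theorem}[Minimax complexity]\label{thm:minimax}
There are absolute constants $c,C>0$ such that, for every $h$, all $\sigma_0,\sigma_1\ge0$, all $\Delta_F\in[\Delta,\infty]$, and $L\Delta/\eps^2\ge C$,
\[
c\,\mathcal T\big(M_h(c\Delta/\eps,\,c\Delta_F)\big)\ \le\ T_h^*(\eps)\ \le\ C\,\mathcal T\big(M_h(C\Delta/\eps,\,C\Delta_F)\big).
\]
The upper bound is attained by \eqref{eq:sgd} with a tuned constant step size.
\end{theorem}

The following table gives the orders as $\eps\to0$, with $\Delta_F=\infty$, $\sigma_1>0$, and all other parameters fixed.
\begin{center}
\begin{tabular}{llll}
\toprule
Regularizer & $M_h(R,\infty)$ & $T_h^*(\eps)$ for $\sigma_0=0$ & $T_h^*(\eps)$ for $\sigma_0>0$\\
\midrule
none & $0$ & $\eps^{-2}$ & $\eps^{-4}$\\
nonzero and Lipschitz, e.g.\ $\lambda\|z\|_1$ & $1$ & $\eps^{-4}$ & $\eps^{-4}$\\
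$\lambda\|z\|^p$ with $1<p\le2$ & $R^{p-1}$ & $\eps^{-2p-2}$ & $\eps^{-2p-2}$\\
any nontrivial convex constraint & $R$ & $\eps^{-6}$ & $\eps^{-6}$\\
\bottomrule
\end{tabular}
\end{center}
In this setting, $T_h^*(\eps)=O(\eps^{-4})$ if and only if the subgradients of $h$ are uniformly bounded. A finite $\Delta_F$ caps the effect. For instance, if the starting point lies on the boundary of a constraint, the multiplicative noise costs order
\[
\sigma_1^2\,\frac{L\Delta}{\eps^4}\,\min\Big\{\frac{L^2\Delta^2}{\eps^2},\ L\Delta_F\Big\}.
\]

Our second result shows that none of this needs to be known to the algorithm.

\begin{theorem}[AdaGrad-Norm; simplified form of Theorem~\ref{thm:agfull}]\label{thm:ag}
Fix $h$, the problem parameters, $\delta\in(0,1)$, and any $\eta,b_0>0$. Run \eqref{eq:sgd} with \eqref{eq:ag}. Each of the following bounds holds with probability at least $1-\delta$, with constants that depend only on the fixed quantities.
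\begin{enumerate}
\item[(a)] Always, $\min_{t\le T}\|\G(w_t)\|^2=O(T^{-1/3}\log^{4/3}T)$.
\item[(b)] If $\Delta_F<\infty$, then $\min_{t\le T}\|\G(w_t)\|^2=O(T^{-1/2}\log^{3/2}T)$.
\item[(c)] If $\sigma_1>0$, $\eps$ is sufficiently small, and $T\ge T_h^*(\eps)$, then $\min_{t\le T}\|\G(w_t)\|=O(\eps\log T)$.
\end{enumerate}
\end{theorem}

Part (c) excludes the noiseless case, and our third result explains why. A \emph{step-size rule} sets $\eta_t\ge0$ to be a measurable function of $g_1,\dots,g_t$ that is unchanged when zero coordinates are appended to the gradients. It may depend on $L$, $\Delta$ and $\sigma_1$, but not on the target accuracy.

\begin{theorem}[No rule is optimal in both regimes]\label{thm:tradeoff}
Let $h$ be the indicator of a half-space with $0$ on its boundary. Fix $L,\Delta,\sigma_1>0$, and take $\sigma_0=0$ and $\Delta_F=\infty$. Suppose that, uniformly over instances, \eqref{eq:sgd} with some step-size rule finds an $\eps$-stationary point
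\begin{itemize}
\item within $O(\eps^{-\alpha})$ steps when the gradients are exact, where $\alpha>2$, and
\item within $O(\eps^{-\alpha'})$ steps, with probability at least $2/3$, under Assumption~\ref{as:noise}.
\end{itemize}
Then $(\alpha-2)(\alpha'-4)\ge4$.
\end{theorem}

Thus a rule with the near-optimal guarantee $\widetilde O(\eps^{-6})$ cannot beat the exponent $4$ on noiseless problems. Conversely, a rule that needs only $\widetilde O(\eps^{-2})$ exact gradients has no polynomial guarantee for any $\sigma_1>0$. Without the constraint, AdaGrad-Norm attains $\alpha=\alpha'=2$ \cite{WZMC23}.

We now describe the main steps. Complete proofs are in the appendices.

\subsection{Bounding the Bias via the Accumulator}

\paragraph{Key Idea: Large gradients must show up in $b_t$.}
Let $N_t=\|\nabla F(w_t)\|$ and $\eta_0=\eta/b_0$. Summation by parts bounds $\sum_tN_t^2(\eta_{t-1}-\eta_t)$ in terms of the step lengths and the sum $\sum_tN_t^2/b_{t-1}^2$. We compare this last sum with $\sum_t\|g_t\|^2/b_t^2$, which is logarithmic. The comparison has its own error term, and a second summation by parts bounds that error by the square root of the sum being estimated. The result is a quadratic inequality, whose solution gives the following.

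\begin{lemma}[Total bias]\label{lem:bias}
Let $\nu=\sigma_0+\sqrt{2\beta L\Delta}+2\beta\eta L$. Under \eqref{eq:sgd} and \eqref{eq:ag},
\[
\E\sum_{t\le T}V_t(\eta_{t-1}-\eta_t)\le2\sigma_1^2\eta^2L\Lambda_T+\frac{\eta\nu^2}{b_0}\sqrt{\Lambda_T}.
\]
\end{lemma}

\subsection{Confining the Iterates via a Tilted Envelope}

\paragraph{Key Idea: Make distance part of the potential.}
For a target accuracy $\eps$, define
\begin{equation}\label{eq:Psi}
\Psi(w)=\min_y\Big\{\Phi(y)-\Phi^*+\frac\eps6\|y\|+L\|y-w\|^2\Big\}.
\end{equation}
Let $\bar w$ be the minimizer, and let $u=L(w-\bar w)$. These objects appear only in the analysis. We have $0\le\Psi(w)\le\Delta+L\|w\|^2$, and using $\bar w$ as a candidate at any other point $w'$ gives
\begin{equation}\label{eq:candidate}
\Psi(w')\le\Psi(w)+L\big(\|w'-\bar w\|^2-\|w-\bar w\|^2\big).
\end{equation}
At a non-stationary point, the tilt is too weak to spoil descent. Yet a bound on $\Psi$ limits the distance, and with it the gradient.

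\begin{lemma}[Descent and confinement]\label{lem:tilt}
Let $\eps\le\sqrt{L\Delta}$ and $H\ge\Delta$, and put $M_H=M_h(16H/\eps,\,2\Delta_F+9H)$. Suppose that $\|\G(w)\|>\eps$ and $\Psi(w)\le H$. Then $\eps^2/9<\|u\|^2\le LH$, and there is $v\in\partial h(\bar w)$ such that $m=\nabla F(w)+v$ satisfies
\[
\ip{m}{u}\ge\tfrac12\|u\|^2,\qquad \|m\|\le\tfrac72\|u\|,\qquad \|\nabla F(w)\|^2\le2M_H^2+25\|u\|^2 .
\]
\end{lemma}

\subsection{Hiding a Chain Behind the Regularizer}

\paragraph{Key Idea: A flat valley with a large gradient.}
Let $h_\ell(c)=\min_z\{h(z)+\frac\ell2\|z-c\|^2\}$, and let $\mathbf e$ be a unit vector. With one extra coordinate $s$, consider
\[
\frac\ell2\|z-s\mathbf e\|^2-h_\ell(s\mathbf e).
\]
After $h(z)$ is added, the minimum over $z$ is zero for every $s$. The gradient in $z$ at that minimum, however, is $-\nabla h_\ell(s\mathbf e)$, which can be large. A gentle slope in $s$ moves all stationary points to a place where this gradient has norm about $M$. There we switch on a chain of $\Theta(L\Delta/\eps^2)$ hidden directions, and use the available variance to reveal each direction only rarely.

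\subsection{Wrapping up}

For the upper bounds, we stop the iterates when they become stationary or when $\Psi$ exceeds $H$. Before that time, Lemma~\ref{lem:tilt} gives negative drift and bounds the growth of $b_t$. Lemma~\ref{lem:bias} shows that $H=O(\log T)$ is unlikely to be exceeded (Appendix~\ref{app:upper}). The lower bound counts how many hidden directions can be revealed in $T$ queries (Appendix~\ref{app:lower}).

For Theorem~\ref{thm:tradeoff}, we give the valley a slowly vanishing slope. A rule that is fast on noiseless problems must move along it quickly. It is then far away by the time it first sees any noise, and nonnegative step sizes cannot bring it back (Appendix~\ref{app:tradeoff}).

\begin{remark}[Scope]
The upper bounds hold for every $h$ in every dimension. The lower bound uses unregularized coordinates, as in Definition~\ref{def:minimax}. These exist automatically for a fixed number of linear constraints in high dimension, and they are not needed for weight decay (Remark~\ref{rem:decay}). We claim optimality of AdaGrad-Norm only in its dependence on $T$. Theorem~\ref{thm:tradeoff} concerns a single trajectory of \eqref{eq:sgd}, so it can be evaded by interleaving separate runs, and we do not claim that its curve is tight.
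\end{remark}

\section{Conclusion}

The price of affine variance is set by the largest gradient that the regularizer can cancel. Depending on the regularizer, the optimal complexity ranges from the unconstrained value up to $\eps^{-6}$. Proximal AdaGrad-Norm attains the optimal accuracy in every case, up to a logarithmic factor and without tuning. Under constraints, however, no step-size rule can do so while also converging at the fast rate on noiseless problems.

\appendix

\section{Controlling the Steps}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
The point $w_{t+1}$ minimizes the $1$-strongly convex function $\eta_t(h(\cdot)+\ip{g_t}{\cdot})+\frac12\|\cdot-w_t\|^2$. Hence
\[
\|w_{t+1}-y\|^2\le\|w_t-y\|^2-\|w_{t+1}-w_t\|^2+2\eta_t\big(h(y)-h(w_{t+1})+\ip{g_t}{y-w_{t+1}}\big).
\]
Since $2\eta_t\ip{g_t}{w_t-w_{t+1}}-\|w_{t+1}-w_t\|^2\le\eta_t^2\|g_t\|^2$, this gives \eqref{eq:three}. Taking $y=w_t$ gives $\|w_{t+1}-w_t\|^2\le\rho_t$.

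The terms involving $h$ telescope, as in \cite{DSST10}. Because $h\ge h(w_1)=0$, summation by parts gives $\sum_{t\le T}a_t(h(w_t)-h(w_{t+1}))\le0$ for every positive nonincreasing sequence $(a_t)$. Taking $a_t=\eta_t$ and then $a_t=\eta_t/b_t^2$, we obtain
\begin{align*}
\sum_{t\le T}\rho_t&\le\eta^2\sum_{t\le T}\frac{\|g_t\|^2}{b_t^2}\le\eta^2\min\Big\{T,\ \log\frac{b_T^2}{b_0^2}\Big\},\\
\sum_{t\le T}\frac{\rho_t}{b_t^2}&\le\eta^2\sum_{t\le T}\frac{\|g_t\|^2}{b_t^4}\le\eta^2\sum_{t\le T}\big(b_{t-1}^{-2}-b_t^{-2}\big)\le\frac{\eta^2}{b_0^2}.
\end{align*}
The first line and Cauchy--Schwarz give $\|w_t\|\le\eta t$, so $\|\nabla F(w_t)\|\le\sqrt{2L\Delta}+\eta Lt$. Jensen's inequality and \eqref{eq:second} then give $\E\log(b_T^2/b_0^2)\le\Lambda_T$.
\end{proof}

On any finite horizon, these bounds make $w_t$, $N_t$, $\rho_t$ and $\Psi(w_t)$ deterministically bounded. All expectations in our analysis of \eqref{eq:ag} are therefore finite.

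\section{The Total Bias is Logarithmic}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Define
\[
A=\E\sum_{t\le T}\frac{N_t^2}{b_{t-1}^2},\qquad J_k=\E\sum_{t\le T}N_t^2\big(b_{t-1}^{-k}-b_t^{-k}\big)\quad(k=1,2).
\]

\emph{Step 1: Bounding $J_k$ in terms of $A$.}
Smoothness and Lemma~\ref{lem:steps} give $N_{t+1}^2-N_t^2\le2N_{t+1}(N_{t+1}-N_t)\le2LN_{t+1}\sqrt{\rho_t}$. Summing by parts,
\[
J_k\le\frac{N_1^2}{b_0^k}+\E\sum_{t<T}\frac{N_{t+1}^2-N_t^2}{b_t^k}\le\frac{N_1^2}{b_0^k}+2L\,\E\sum_{t<T}\frac{N_{t+1}}{b_t}\cdot\frac{\sqrt{\rho_t}}{b_t^{k-1}}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:steps},
\begin{equation}\label{eq:J}
J_1\le\frac{N_1^2}{b_0}+2\eta L\sqrt{A\Lambda_T},\qquad J_2\le\frac{N_1^2}{b_0^2}+\frac{2\eta L}{b_0}\sqrt A .
\end{equation}

\emph{Step 2: Bounding $A$.}
By unbiasedness, Cauchy--Schwarz and \eqref{eq:second},
\[
N_t^2\le(\E_t\|g_t\|)^2\le\E_t\Big[\frac{\|g_t\|^2}{b_t^2}\Big]\E_t[b_t^2]\le\E_t\Big[\frac{\|g_t\|^2}{b_t^2}\Big]\big(b_{t-1}^2+\sigma_0^2+\beta N_t^2\big).
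\]
Divide by $b_{t-1}^2$, use $\|g_t\|^2/(b_{t-1}^2b_t^2)=b_{t-1}^{-2}-b_t^{-2}$, sum over $t$, and take expectations. Together with \eqref{eq:J}, this gives
\[
A\le\Lambda_T+\frac{\sigma_0^2}{b_0^2}+\beta J_2\le\Lambda_T+\frac{\sigma_0^2+\beta N_1^2}{b_0^2}+\frac{2\beta\eta L}{b_0}\sqrt A .
\]
For $a,b\ge0$, the inequality $A\le a^2+b\sqrt A$ implies $\sqrt A\le a+b$. Since $N_1^2\le2L\Delta$, we obtain $\sqrt A\le\sqrt{\Lambda_T}+\nu/b_0$.

\emph{Step 3: Combining the bounds.}
The quantity in the lemma is at most
\[
\frac{\eta\sigma_0^2}{b_0}+\eta\sigma_1^2J_1\le2\sigma_1^2\eta^2L\Lambda_T+\frac{\eta}{b_0}\Big(\sigma_0^2+\sigma_1^2N_1^2+2\sigma_1^2\eta L\nu\sqrt{\Lambda_T}\Big).
\]
The claim follows because $\Lambda_T\ge1$ and $\sigma_0^2+\sigma_1^2N_1^2+2\sigma_1^2\eta L\nu\le\nu^2$.
\end{proof}

\section{Properties of the Tilted Envelope}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
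Optimality in \eqref{eq:Psi} gives $v\in\partial h(\bar w)$ and a vector $\theta$ with $\|\theta\|\le\eps/6$ such that
\begin{equation}\label{eq:opt}
\nabla F(\bar w)+v+\theta=2u .
\end{equation}
The $L$-strongly convex function $\Phi+L\|\cdot-w\|^2$ is minimized at $\hat w$ and has the subgradient $-\theta$ at $\bar w$. Hence $L\|\bar w-\hat w\|\le\eps/6$. Since $L\|w-\hat w\|>\eps/2$, we get $\|u\|>\eps/3$, and so $\|\theta\|\le\|u\|/2$. By smoothness,
\[
\|m-2u\|\le\|\nabla F(w)-\nabla F(\bar w)\|+\|\theta\|\le\tfrac32\|u\|,
\]
which proves both claims about $m$.

Each of $\Phi(\bar w)-\Phi^*$, $\frac\eps6\|\bar w\|$ and $\|u\|^2/L$ is nonnegative, and their sum is $\Psi(w)\le H$. Therefore
\[
\Phi(\bar w)\le\Phi^*+H\le F(0)+H,\qquad\|\bar w\|\le6H/\eps,\qquad\|u\|^2\le LH .
\]
By \eqref{eq:opt}, $\|v\|\le\|\nabla F(\bar w)\|+\frac52\sqrt{LH}$. We also have $\|\nabla F(\bar w)\|\le\sqrt{2LH}+L\|\bar w\|$ and $\sqrt{H/L}\le H/\eps$. It follows that
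\[
\|\bar w\|+\|v\|/L\le\big(12+\sqrt2+\tfrac52\big)H/\eps\le16H/\eps .
\]
If $\Delta_F<\infty$, smoothness gives $\|\nabla F(\bar w)\|^2\le2L(F(\bar w)-\inf F)$. Since $h\ge0$,
\[
h(\bar w)+\frac{\|v\|^2}{2L}\le2\big(\Phi(\bar w)-\inf F\big)+\frac{25}{4}H\le2\Delta_F+9H .
\]
Thus $(\bar w,v)$ is feasible in Definition~\ref{def:M}, and $\|v\|\le M_H$. Finally, $\|\nabla F(w)\|^2\le2\|v\|^2+2\|m\|^2\le2M_H^2+25\|u\|^2$.
\end{proof}

\section{Obtaining the Convergence Rates}\label{app:upper}

We write $\bar w_t,u_t,v_t,m_t$ for the objects of Lemma~\ref{lem:tilt} at $w_t$. For each stopping time $\tau$ below, the event $\{t<\tau\}$ is determined before $g_t$ is drawn.

\subsection{Tuned Step Sizes}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Let $H=3\Delta$, so that $M_H\le M_h(48\Delta/\eps,29\Delta_F)$. Put
\[
\Xi=1+\sigma_1^2+\frac{\sigma_0^2+\sigma_1^2M_H^2}{\eps^2},\qquad \eta_t\equiv\gamma=\frac1{50L\Xi}.
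\]
Let $\tau$ be the first $t$ at which $w_t$ is $\eps$-stationary, or $\Psi(w_t)>H$, or $t=T+1$.

Fix $t<\tau$. Since $\bar w_t=\prox_{\gamma h}(\bar w_t+\gamma v_t)$ and the proximal map is nonexpansive, $\|w_{t+1}-\bar w_t\|\le\|u_t/L-\gamma(m_t+\xi_t)\|$. Lemma~\ref{lem:tilt}, including the bound $1\le9\|u_t\|^2/\eps^2$, gives $\|m_t\|^2+V_t\le25\,\Xi\|u_t\|^2$. By \eqref{eq:candidate},
\[
\E_t\Psi(w_{t+1})\le\Psi(w_t)-\gamma\|u_t\|^2+25L\gamma^2\Xi\|u_t\|^2\le\Psi(w_t)-\frac{\gamma\eps^2}{18}.
\]
So the nonnegative variable $\Psi(w_\tau)+\gamma\eps^2(\tau-1)/18$ has mean at most $\Delta$. Take $T>2700\,\mathcal T(M_H)$. If none of $w_1,\dots,w_T$ is $\eps$-stationary, this variable exceeds $3\Delta$. By Markov's inequality, that has probability at most $1/3$.
\end{proof}

\subsection{Self-Tuning Step Sizes}

\begin{theorem}\label{thm:agfull}
Let $\eta,b_0>0$, $\delta\in(0,1)$ and $\eps\le\sqrt{L\Delta}$. Define
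\[
\Delta_T=\Delta+(1+4\sigma_1^2)\eta^2L\Lambda_T+\frac{2\eta\nu^2}{b_0}\sqrt{\Lambda_T},\qquad H=\frac{2\Delta_T}{\delta},\qquad\Sigma^2=\sigma_0^2+\beta(M_H^2+\eps^2),
\]
with $M_H$ as in Lemma~\ref{lem:tilt}. Suppose that
\begin{equation}\label{eq:cond}
T\ge4000\Big(\frac{H^2\Sigma^2}{\delta\eta^2\eps^4}+\frac{Hb_0}{\sqrt\delta\,\eta\eps^2}\Big).
\end{equation}
Then \eqref{eq:sgd} with \eqref{eq:ag} satisfies $\min_{t\le T}\|\G(w_t)\|\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\tau$ be the first $t$ at which one of the following holds:
\[
\text{(i) }\|\G(w_t)\|\le\eps,\qquad\text{(ii) }\Psi(w_t)>H,\qquad\text{(iii) }\sum_{s<t}\|u_s\|^2\ge T\eps^2/9 .
\]
Lemma~\ref{lem:tilt} applies at every $t<\tau$. In particular, $\tau\le T+1$, and (iii) holds at $\tau$ if $\tau=T+1$.

\emph{Step 1: Descent.}
Fix $t<\tau$. By convexity, $h(\bar w_t)-h(w_t)\le\ip{v_t}{\bar w_t-w_t}$. Combining \eqref{eq:three} at $y=\bar w_t$ with \eqref{eq:candidate} gives
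\[
\Psi(w_{t+1})-\Psi(w_t)\le-2\eta_t\ip{m_t+\xi_t}{u_t}+L\rho_t\le-\eta_t\|u_t\|^2-2\eta_t\ip{\xi_t}{u_t}+L\rho_t .
\]
Let $\mu_t=\E_t[\eta_t]$. Since $0\le\eta_t\le\eta_{t-1}$, the conditional variance of $\eta_t$ is at most $\mu_t(\eta_{t-1}-\mu_t)$. Also, $\E_t[\eta_t\xi_t]=\E_t[(\eta_t-\mu_t)\xi_t]$. By Cauchy--Schwarz,
\[
2\big|\E_t[\eta_t\ip{\xi_t}{u_t}]\big|\le2\|u_t\|\sqrt{V_t\,\mu_t(\eta_{t-1}-\mu_t)}\le\tfrac12\mu_t\|u_t\|^2+2V_t(\eta_{t-1}-\mu_t).
\]
Now sum over $t<\tau$ and take expectations. The terms $\rho_t$ and $V_t(\eta_{t-1}-\eta_t)$ are nonnegative, so their sums may be extended to all $t\le T$. Lemmas~\ref{lem:steps} and~\ref{lem:bias} then give
\begin{equation}\label{eq:descent}
\E\Big[\Psi(w_\tau)+\frac12\sum_{t<\tau}\eta_t\|u_t\|^2\Big]\le\Delta_T .
\end{equation}

\emph{Step 2: The accumulator.}
Since $H\ge\eta^2L$ and $\Sigma\ge\eps$, condition \eqref{eq:cond} implies $LH\le T\eps^2/9$. By the definition of $\tau$, we then have $\sum_{t<\tau}\|u_t\|^2\le T\eps^2/9+LH\le2T\eps^2/9$. Using \eqref{eq:second} and Lemma~\ref{lem:tilt},
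\begin{equation}\label{eq:acc}
\E[b_{\tau-1}^2]\le b_0^2+T(\sigma_0^2+2\beta M_H^2)+\tfrac{50}{9}\beta T\eps^2\le b_0^2+6T\Sigma^2 .
\end{equation}

\emph{Step 3: Ruling out (ii) and (iii).}
Apply Markov's inequality to \eqref{eq:descent} and \eqref{eq:acc}. With probability at least $1-\delta$,
\[
\Psi(w_\tau)\le H,\qquad\sum_{t<\tau}\eta_t\|u_t\|^2\le2H,\qquad b_{\tau-1}\le\sqrt{2/\delta}\,\big(b_0+\sqrt{6T}\,\Sigma\big).
\]
On this event, (ii) fails at $\tau$. If (iii) held, we would have $\eta T\eps^2/(9b_{\tau-1})\le2H$. With $a=18\sqrt2H/(\sqrt\delta\,\eta\eps^2)$, this gives
\[
T\le ab_0+a\sqrt{6T}\,\Sigma\le ab_0+T/2+3a^2\Sigma^2 .
\]
So $T\le2ab_0+6a^2\Sigma^2$, which contradicts \eqref{eq:cond} because $6(18\sqrt2)^2=3888$. Hence $\tau\le T$, and (i) holds at $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ag}]
Note that $\Delta\le H=O(\log T)$. The restriction $\eps\le\sqrt{L\Delta}$ in Theorem~\ref{thm:agfull} is harmless, because $\|\G(w_1)\|\le2\sqrt{L\Delta}$. Since $M_H\le16LH/\eps$, the right-hand side of \eqref{eq:cond} is $O(H^4/\eps^6)$, which proves (a). If $\Delta_F<\infty$, then $M_H^2\le2L(2\Delta_F+9H)$, so the right-hand side is $O(H^3/\eps^4)$. This proves (b).

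For (c), Theorem~\ref{thm:minimax} gives $T\ge c\,\mathcal T(M^-)$, where $M^-=M_h(c\Delta/\eps,c\Delta_F)$. We apply Theorem~\ref{thm:agfull} at accuracy $\kappa H\eps$, for a large constant $\kappa\ge\max\{1,16/(c\Delta)\}$. The right-hand side of \eqref{eq:cond} becomes
\[
O\Big(\frac1{\kappa^2}\Big(\frac1{\eps^2}+\frac{\sigma_0^2+M_H^2/H^2}{\eps^4}\Big)\Big),\qquad M_H=M_h\Big(\frac{16}{\kappa\eps},\,2\Delta_F+9H\Big).
\]
Since $\sigma_1>0$, this is at most $T$ for large $\kappa$, provided that $M_H/H=O(M^-)$ uniformly in $\kappa$. If $\Delta_F=\infty$ or $h=0$, then $M_H\le M^-$. Otherwise $M_H/H=O(1)$, and it remains to bound $M^-$ away from zero for small $\eps$.

In this last case, the envelope $h_L$ is convex, continuous and nonconstant, with $h_L(0)=0$. Choose $y$ with $0<h_L(y)\le c\Delta_F$, and let $z=\prox_{h/L}(y)$ and $v=\nabla h_L(y)$. Then $v\neq0$, because $y$ does not minimize $h_L$. Moreover, $v\in\partial h(z)$ and $h(z)+\|v\|^2/(2L)=h_L(y)$. Thus $M^-\ge\|v\|$ for all sufficiently small $\eps$.
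\end{proof}

\section{A Lower Bound for Every Regularizer}\label{app:lower}

In this section, $O(\cdot)$ hides only absolute constants.

\subsection{The Chain}

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix also a smooth, bounded, nondecreasing $\varphi\ge0$, with bounded first and second derivatives, such that $\varphi'\ge3$ on $[-2,1]$. Given unit vectors $a_1,\dots,a_K\in\R^{d'}$ and $x=(x_1,\dots,x_K)\in(\R^{d'})^K$, put $y_0=1$ and $y_i=\ip{a_i}{x_i}$. For a radius $\varrho\ge\sqrt K$, define
\[
f_i(x)=-\big(1-\chi(\|x\|/\varrho)\big)\chi(y_{i-1})\varphi(y_i),\qquad f=\sum_{i=1}^Kf_i,\qquad Q(x)=\tfrac12\|x\|^2+f(x).
\]
The sum $\sum_i\chi(y_{i-1})\varphi(y_i)$ is $O(K)$. Its gradient has norm $O(\sqrt K)$, and its Hessian in $y$ is tridiagonal with bounded entries. The radial cutoff has gradient $O(K^{-1/2})$ and Hessian $O(K^{-1})$. Hence, for an absolute constant $C_0\ge1$,
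\begin{equation}\label{eq:chainbounds}
-C_0K\le f\le0,\qquad\|\nabla f\|\le C_0\sqrt K,\qquad\|\nabla^2f\|\le C_0,\qquad|f_i|+\|\nabla f_i\|\le C_0 .
\end{equation}
We set $\varrho=2(C_0+2)\sqrt K$. Let $j(x)=1+\max\{0\le i\le K:y_i>\frac12\}$, and put $f_{K+1}=0$. For every $i>j(x)$, both $f_i$ and $\nabla f_i$ vanish at $x$.

\begin{lemma}\label{lem:chain}
If $\|\nabla Q(x)\|<2$, then $\|x\|\le\varrho/2$ and $y_K\ge1$.
\end{lemma}

\begin{proof}
If $\|x\|>\varrho/2$, then $\|\nabla Q(x)\|\ge\varrho/2-C_0\sqrt K\ge2$. So assume that $\|x\|\le\varrho/2$, where the cutoff equals $1$ and has zero gradient. If $y_K<1$, take the first $i$ with $y_i<1$. Then $\chi(y_{i-1})=1$, and $f_{i+1}$ is nonincreasing in $y_i$. Therefore $\ip{a_i}{\nabla_{x_i}Q(x)}\le y_i-\varphi'(y_i)\le-2$.
\end{proof}

\subsection{The Hard Objective}

We write $w=(z,s,x)$, where $h$ acts on $z\in\R^n$ and $s\in\R$.

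\begin{lemma}\label{lem:instance}
There are absolute constants $L_0\ge2$, $c_1\in(0,1]$ and $C_1$ with the following property. Let $v_0\in\partial h(z_0)$ and $M=\|v_0\|$. Let $R\ge1/c_1$ be finite, let $B\in[R,\infty]$, and suppose that
\[
\max\{\|z_0\|,M\}\le R,\qquad\max\{h(z_0),M^2\}\le B .
\]
Put $K=\lfloor c_1R\rfloor$. Then there are functions $P$ and $\Gamma$, not depending on the $a_i$, such that
\[
F(z,s,x)=P(z,s)+\tfrac12\|x\|^2+\Gamma(z,s)f(x)
\]
has the following properties.
\begin{enumerate}
\item[(a)] $F$ is $(L_0/2)$-smooth, $\|\nabla F(0)\|\le C_1$, $\Phi(0)-\Phi^*\le C_1R$, and $F(0)-\inf F\le C_1B$.
\item[(b)] If $\dist(0,\partial\Phi(w))\le1$, then $\|x\|\le\varrho/2$ and $y_K\ge1$.
\item[(c)] Let $D(w)$ be $\nabla(\Gamma f_i)(w)$ for the index $i=j(x)$. Then $\|D(w)\|\le C_1$. Moreover, $D(w)\ne0$ implies $\|\nabla F(w)\|\ge\max\{1,M\}/32$.
\end{enumerate}
\end{lemma}

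\begin{proof}
If $M<32$, take $P=0$ and $\Gamma=1$. Then (a) follows from \eqref{eq:chainbounds} and $\nabla Q(0)=\nabla f_1(0)$, and (b) is Lemma~\ref{lem:chain}. For (c), $D(w)\ne0$ forces $y_K\le\frac12$, so $\|\nabla F(w)\|\ge2$.

Now let $M\ge32$. Put $r=\min\{R,B/M\}$ and $\ell=M/r$. The hypotheses give
\[
M\le r\le R,\qquad R\le Mr\le B,\qquad\text{and hence}\qquad\ell\le1,\qquad K\le R\le r^2 .
\]
Write $z_0+v_0/\ell=S\mathbf e$, where $\mathbf e$ is a unit vector. Monotonicity of $\partial h$ gives $\ip{z_0}{v_0}\ge0$, so $r\le S\le2R$. Let $z^*(s)=\prox_{h/\ell}(s\mathbf e)$. Then $z^*(S)=z_0$ and $\nabla h_\ell(s\mathbf e)=\ell(s\mathbf e-z^*(s))$. Define
\begin{align*}
P(z,s)&=\frac\ell2\|z-s\mathbf e\|^2-h_\ell(s\mathbf e)+\psi(s),\qquad\psi(s)=-3s+2\dist(s,[0,S])^2,\\
\Gamma(z,s)&=\chi\Big(\frac{2\|z-s\mathbf e\|}{r}\Big)\,\chi\Big(1+\frac{2(s-S)}{r}\Big).
\end{align*}
We have $\|\nabla\Gamma\|=O(1/r)$ and $\|\nabla^2\Gamma\|=O(1/r^2)$. Since $K\le c_1Mr$, a small enough absolute $c_1$ ensures that
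\begin{equation}\label{eq:gate}
|f|\,\|\nabla\Gamma\|\le M/32 .
\end{equation}

\emph{Proof of (a).}
The envelope $h_\ell$ is $\ell$-smooth, so $P$ is $O(1)$-smooth. So is $\Gamma f$, by \eqref{eq:chainbounds} and $K\le r^2$. This fixes $L_0$. At the origin, $\Phi(0)=F(0)=0$ and $\nabla F(0)=(0,-3,0)$. By the definition of $h_\ell$, we have $P+h\ge\psi$, so $\Phi\ge\min\psi-C_0K\ge-O(R)$.

It remains to bound $F$ from below. For $s\in[0,S]$, convexity gives $h_\ell(s\mathbf e)\le h_\ell(S\mathbf e)=h(z_0)+Mr/2\le2B$. For $s>S$, the candidate $z_0$ gives $h_\ell(s\mathbf e)\le h(z_0)+\ell r^2+\ell(s-S)^2$. For $s<0$, the candidate $0$ gives $h_\ell(s\mathbf e)\le s^2$. In every case, $h_\ell(s\mathbf e)\le2B+\dist(s,[0,S])^2$. Therefore
\[
F\ge-2B-3s+\dist(s,[0,S])^2-C_0K\ge-O(B).
\]

\emph{Proof of (b).}
The function $h+\frac\ell2\|\cdot-s\mathbf e\|^2$ is $\ell$-strongly convex and is minimized at $z^*(s)$. The hypothesis on the $z$-block, together with \eqref{eq:gate}, thus gives
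\begin{equation}\label{eq:zclose}
\ell\|z-z^*(s)\|\le1+|f|\,\|\nabla_z\Gamma\|\le M/16 .
\end{equation}
The hypothesis on the $s$-coordinate is $|\partial_sF|\le1$, where
\[
\partial_sF=\ell\ip{z^*(s)-z}{\mathbf e}+\psi'(s)+f\,\partial_s\Gamma .
\]
If $s\ge S+r/4$, then $\partial_sF\ge r-3-3M/32>1$, which is impossible. If $s\le S-r/4$, then $\nabla\Gamma=0$. If $|s-S|<r/4$, then $\|z^*(s)-s\mathbf e\|\ge3r/4$, because this distance is $1$-Lipschitz in $s$ and equals $r$ at $S$. By \eqref{eq:zclose}, we then have $\|z-s\mathbf e\|\ge3r/4-r/16>r/2$, so the first factor of $\Gamma$ equals $1$ near $(z,s)$.

In both remaining cases, $\nabla_z\Gamma=0$ and $f\,\partial_s\Gamma\le0$. The first inequality of \eqref{eq:zclose} now gives $\partial_sF\le1+\psi'(s)$, which is at most $-2$ for $s\le S$. Hence $S<s<S+r/4$ and $\Gamma=1$. So $\nabla_xF=\nabla Q(x)$, and Lemma~\ref{lem:chain} applies.

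\emph{Proof of (c).}
The bound on $\|D\|$ follows from \eqref{eq:chainbounds}. If $D(w)\neq0$, then $\|z-s\mathbf e\|\ge r/4$. By \eqref{eq:gate}, $\|\nabla_zF(w)\|\ge M/4-M/32\ge M/32$.
\end{proof}

\subsection{Hiding the Chain}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
\emph{Step 1: Scaling.}
For $a=\eps L_0/L$, replace $F$ by $F(a\,\cdot)/(a\eps)$, and do the same for $h$. This leaves $L\Delta/\eps^2$, $\sigma_0/\eps$, $\sigma_1$ and $M_h(c\Delta/\eps,c\Delta_F)/\eps$ unchanged. We may therefore assume that $\eps=1$ and $L=L_0$.

Let $(z_0,v_0)$ attain $M=M_h(c\Delta,c\Delta_F)$, and take $R=2L_0c\Delta$ and $B=2L_0c\Delta_F$. Choose $c\le1/(2L_0C_1)$, and then choose the constant $C$ in the theorem large enough. The hypotheses of Lemma~\ref{lem:instance} hold, and by part (a), its objective satisfies Assumptions~\ref{as:smooth} and~\ref{as:gap}. The chain has length $K=\Omega(\Delta)$.

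\emph{Step 2: The oracle.}
Let the $Z_t$ be independent Bernoulli$(q)$ variables, and return
\[
g_t=\nabla F(w_t)+\Big(\frac{Z_t}{q}-1\Big)D(w_t),\qquad\frac1q=1+\frac{\sigma_0^2+\sigma_1^2\max\{1,M\}^2/32^2}{C_1^2}.
\]
This oracle is unbiased, and its variance is $(1/q-1)\|D(w_t)\|^2$. By Lemma~\ref{lem:instance}(c), it satisfies Assumption~\ref{as:noise}. With $j=j(x)$, its answer can be written as
\begin{equation}\label{eq:answer}
\nabla\Big(P+\tfrac12\|x\|^2+\sum_{i<j}\Gamma f_i\Big)+\frac{Z_t}{q}\nabla(\Gamma f_j).
\end{equation}

\emph{Step 3: Each success reveals at most one direction.}
Fix an algorithm and a positive integer $T\le K/(10q)$. Draw the $a_i$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$, where $d'\ge8\varrho^2\log(10TK)$. Condition on the algorithm's randomness and on all the $Z_t$, and let $k_t=\min\{K,\sum_{s<t}Z_s\}$.

Consider a simulated run in which, at time $t$, the index $j$ in \eqref{eq:answer} is computed from $y_0,\dots,y_{k_t}$ alone. The simulated answer depends only on the query and on $a_1,\dots,a_{k_{t+1}}$. By induction, the simulated query $w_t$ is independent of every $a_i$ with $i>k_t$. For each such $i$, Hoeffding's inequality gives
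\[
\Pr\big[\,\|x\|\le\varrho\text{ and }y_i>\tfrac12\text{ at }w_t\,\big]\le e^{-d'/(8\varrho^2)}\le\frac1{10TK}.
\]
With probability at least $9/10$, none of these events occurs. The simulated and true runs then coincide. Indeed, they use the same $j$ whenever $\|x\|\le\varrho$, and all the $f_i$ vanish where $\|x\|>\varrho$.

By Markov's inequality, $\Pr[k_T=K]\le Tq/K\le1/10$. So, with probability at least $4/5$, each of the first $T$ queries has $\|x\|>\varrho$ or $y_K\le\frac12$. On the other hand, a $1$-stationary point lies within distance $1/(2L_0)<\frac12$ of a point covered by Lemma~\ref{lem:instance}(b). It therefore has $\|x\|\le\varrho$ and $y_K>\frac12$.

Thus, for some fixed choice of the $a_i$, the algorithm succeeds with probability at most $1/5$. We conclude that $T_h^*(1)\ge K/(10q)=\Omega(\mathcal T(M))$.
\end{proof}

\begin{remark}[Weight decay on all coordinates]\label{rem:decay}
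Let $h=\frac\lambda2\|w\|^2$ act on every coordinate, with $0<\lambda\le L/2$ and $\Delta_F=\infty$. Subtract $\frac\lambda2\|(s,x)\|^2$ from the loss built above for $\frac\lambda2\|z\|^2$. This preserves $\Phi$, $\nabla F(0)$ and $\nabla_zF$, and the new loss is $L$-smooth. For small $\eps$, we are in the case $M\ge32$, where part (c) uses only $\nabla_zF$. Hence the $\Omega(\eps^{-6})$ bound still holds for every $\sigma_1>0$.
\end{remark}

\section{No Step-Size Rule is Optimal in Both Regimes}\label{app:tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Choose coordinates so that the half-space is $\{z\le0\}$, with $z\in\R$. By rescaling, we may assume that $L$ and $\Delta$ are sufficiently large absolute constants. Fix $\theta\in(0,1]$. Implied constants below may depend on the rule, $\alpha$, $\theta$ and $\sigma_1$, but not on $\eps$ or $t$.

\emph{Step 1: A noiseless instance forces the rule to travel.}
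Define
\[
F_0(z,s)=\tfrac12(z-s-1)^2-\tfrac12(s+1)_+^2+\omega(s),\qquad
\omega(s)=\begin{cases}(1+s)^{-\theta},&s\ge0,\\1-\theta s,&s<0.\end{cases}
\]
This function is $5$-smooth and nonnegative on the half-space, with $F_0(0)=1$ and $\|\nabla F_0(0)\|\le2$. For $s\ge-1$,
\[
\partial_zF_0=z-s-1,\qquad\partial_sF_0=-z+\omega'(s).
\]
Both derivatives are negative when $z=0$ and $s\ge0$. So, for any nonnegative step sizes, the iterates keep $z=0$, and $s$ never decreases.

Suppose that such a point $(0,s)$ is $\eps$-stationary, with $\eps\le1$. Its proximal point $(\hat z,\hat s)$ lies within distance $\eps/2$ of it and satisfies $|\partial_sF_0|\le\eps$. Hence $\theta(2+s)^{-1-\theta}\le|\omega'(\hat s)|\le2\eps$. Let $\bar s_t$ be the trajectory of the rule under exact gradients. One of its first $t$ iterates is $O(t^{-1/\alpha})$-stationary, and $\bar s_t$ is nondecreasing. It follows that
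\begin{equation}\label{eq:travel}
(1+\bar s_t)^2=\Omega(t^\pi),\qquad\pi:=\frac{2}{\alpha(1+\theta)}<1 .
\end{equation}

\emph{Step 2: A noisy instance that initially looks the same.}
Take the chain with $K=\lfloor\eps^{-2}\rfloor$, $d'=1$ and all $a_i=1$, and let
\[
F(z,s,x)=F_0(z,s)+\eps^2Q(x/\eps).
\]
By \eqref{eq:chainbounds}, this loss satisfies Assumptions~\ref{as:smooth} and~\ref{as:gap}. The oracle is exact in $(z,s)$. In $x$, it multiplies the term $\eps\nabla f_j(x/\eps)$, with $j=j(x/\eps)$, by $Z/q(w)$, where
\[
Z\sim\text{Bernoulli}(q(w)),\qquad\frac1{q(w)}=1+\frac{\sigma_1^2(z-s-1)^2}{C_0^2\eps^2}.
\]
Its variance is at most $\sigma_1^2(\partial_zF)^2$, so Assumption~\ref{as:noise} holds with $\sigma_0=0$.

As in Step 1, $z$ remains $0$ and $s$ never decreases. Call the outcome $Z=1$ a success. By induction, after $k$ successes only the first $k$ coordinates of $x$ can be nonzero. By Lemma~\ref{lem:chain}, an $\eps$-stationary point has $x_K\ge\eps-\eps/(2L)>0$. Reaching one therefore takes $K$ successes.

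\emph{Step 3: Counting successes.}
Before the first success, $x=0$ and the oracle returns the exact gradient of $F_0$, padded with zeros. The rule thus follows $\bar s_t$. By \eqref{eq:travel}, the probability of a success in the first $t_0$ steps is $O(\eps^2t_0^{1-\pi})$. This is at most $1/10$ for some $t_0=\Theta(\eps^{-2/(1-\pi)})$.

If no such success occurs, then $s_t\ge\bar s_{t_0}$ at all later times. Each later step then succeeds with conditional probability $O(\eps^2t_0^{-\pi})$. By Markov's inequality, there is a horizon
\[
T=\Omega\big(K\eps^{-2}t_0^\pi\big)=\Omega\big(\eps^{-4-2\pi/(1-\pi)}\big)
\]
within which $K$ successes occur with total probability at most $1/5$. Hence $\alpha'\ge4+2\pi/(1-\pi)$. Letting $\theta\to0$ gives $\alpha'\ge4+4/(\alpha-2)$, as claimed.
\end{proof}

\end{document}
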